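# Sampled Greedification for Policy Optimization: The Forward KL Update Can Follow Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward KL divergence to the Boltzmann distribution is an appealing greedification loss because it is convex for standard policy classes. With continuous actions its gradient must be estimated, typically by weighted importance sampling from $n$ actions of the current policy. In this work, we ask which guarantees survive this sampling. For a Gaussian policy with fixed covariance and unimodal, symmetric action values, we prove almost sure convergence to the best policy for every $n\ge2$. Without symmetry the update can behave arbitrarily, even with one state and exact, smooth, strongly concave action values. Given any vector fields $v_2,\dots,v_N$ on a ball in $\mathbb R^k$, we construct a single such problem with $k+2$ action dimensions. On an attracting subspace, its expected $n$-sample update follows $v_n$, to any accuracy and up to a time scale. The update can therefore have many attractors in three dimensions and cycle forever in four, although both exact KL losses are strongly convex. We also obtain a stable cycle in a one-dimensional bandit when the variance is learned.

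## 1. Introduction

Many policy optimization methods can be read as approximate policy iteration. A critic estimates action values, and the actor then moves toward a target policy built from them, usually their Boltzmann distribution. This second step is called greedification. Chan et al. (2021) compared two losses for it, the reverse KL (RKL) and the forward KL (FKL). Their theory favors the RKL, because reducing it improves the policy and reducing the FKL need not.

Much of the case for the FKL rests on optimization. It is convex in the natural parameters of an exponential family, whatever the action values are. With continuous actions, however, its gradient is an intractable integral. Chan et al. estimate it by drawing $n$ actions from the current policy and applying weighted importance sampling. Similar estimators appear in UREX (Nachum et al., 2017) and reweighted wake-sleep (Bornschein and Bengio, 2015).

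Their experiments suggest that little is lost by sampling. The FKL behaved much the same with 10 and with 500 sampled actions, and they count this robustness among its advantages. They also saw little difference between the two divergences on benchmarks, and proposed unimodal action values as the explanation. Their theoretical discussion (Section 5.5) singles out targets that are both unimodal and symmetric. It was left open whether these observations can be turned into guarantees.

Existing results do not settle this. The counterexample of Chan et al. concerns one freely chosen step that lowers the exact FKL. The fixed-critic convergence result for the recent FKL method FERPO assumes exact fits (Sanokowski et al., 2026). Bias bounds for weighted importance sampling concern a fixed target and proposal (Agapiou et al., 2017). For related rank-based updates (Ollivier et al., 2017), global convergence is known on convex quadratic objectives (Akimoto et al., 2012).

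The closest work is in variational inference. Naesseth et al. (2020) and McNamara et al. (2024) show that the bias can produce overly concentrated approximations. Geffner and Domke (2021) find empirically that it pulls solutions toward the RKL optimum in high dimensions. These works describe a displaced solution. To our knowledge, it was not known that the update can fail to converge on a log-concave target.

We ask what the sampled FKL update can do when the critic is exact and both KL losses are easy to minimize. Our contributions are as follows.

1. We prove convergence to the best fixed-covariance Gaussian policy when the action values are unimodal and symmetric, for every $n\ge2$ and every temperature.
2. We show that without symmetry, even strong concavity permits arbitrary dynamics. The dynamics can be prescribed independently for every sample size up to any bound.
3. We deduce that the stochastic algorithm can fail to converge, with high probability, while its regret stays arbitrarily many times that of the exact FKL solution.
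4. We show that concavity still forces the update to contract volume. This excludes cycles in two action dimensions, whereas our examples cycle in four.
5. We construct a stable cycle for the one-dimensional policy with learned variance used by Chan et al.

## 2. Problem Formulation

We consider a Markov decision process with one state, action space $\mathbb R^d$ and known action values $Q$. This removes critic error, state weighting and moving targets as possible causes of failure. At temperature $\tau>0$, the target policy is
$$\mathcal B_\tau Q(a)\propto\exp(Q(a)/\tau).$$

Until Section 4.5, the policy is $\pi_\theta=\mathcal N(\theta,I)$. Its regret is
$$\operatorname{Reg}(\theta):=\max_aQ(a)-\mathbb E_{\pi_\theta}[Q(A)].$$
The entropy does not depend on $\theta$, so the soft and unregularized objectives rank policies in the same way. Writing $m_\tau$ for the mean of the target, the two losses are
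$$\operatorname{RKL}(\theta)=\operatorname{Reg}(\theta)/\tau+\text{const},\qquad \operatorname{FKL}(\theta)=\tfrac12|\theta-m_\tau|^2+\text{const}.$$
If $Q$ is strongly concave, both are strongly convex.

## 3. Greedification with Sampled Actions

In this section we define the update and describe its form at low temperature, which underlies our constructions.

### 3.1 The Sampled FKL Update

At step $t$, the algorithm draws $a_1,\dots,a_n$ independently from $\pi_{\theta_t}$ and sets
$$\theta_{t+1}=\theta_t+\alpha_t\sum_{i=1}^n\rho_i\nabla\log\pi_{\theta_t}(a_i),\qquad \rho_i\propto\frac{\exp(Q(a_i)/\tau)}{\pi_{\theta_t}(a_i)},\quad\sum_i\rho_i=1. \tag{1}$$
This is the FKL update of Chan et al. (2021, Section 4). We write $F_n(\theta)$ for the expectation of the sum in (1), and call $\dot\theta=F_n(\theta)$ the *mean dynamics*.

For our Gaussian policy, put $a_i=\theta+\xi_i$. Then $\rho$ is the softmax of the numbers $Q(\theta+\xi_i)/\tau+|\xi_i|^2/2$, and $F_n=\mathbb E\sum_i\rho_i\xi_i$. The sum has second moment at most $nd$. If $Q$ is smooth with bounded Hessian, then
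$$DF_n(\theta)=\frac1\tau\,\mathbb E\sum_i\rho_i\,\xi_i\Big(\nabla Q(a_i)-\sum_j\rho_j\nabla Q(a_j)\Big)^{\!\top}. \tag{2}$$

### 3.2 The Low-Temperature Limit

As $\tau\to0$, all weight goes to the best sample, so only the ranking of actions matters. Suppose that actions are ranked by a score $S$ with null level sets, lower being better. Let $P(r,\theta):=\pi_\theta(S\le r)$. The expected update toward the best of $n$ samples is
$$H_n^S(\theta)=n\int\big(1-P(S(a),\theta)\big)^{n-1}\nabla\pi_\theta(a)\,da.$$
Substituting $(1-P(s))^{n-1}=(n-1)\int_s^\infty(1-P)^{n-2}dP$ and exchanging the integrals gives
$$H_n^S(\theta)=n(n-1)\int\big(1-P(r,\theta)\big)^{n-2}\,\nabla_\theta P(r,\theta)\,P(dr,\theta). \tag{3}$$

Each sublevel set of $S$ thus pulls the policy in the direction that increases its own probability. The weight given to each pull also depends on $\theta$, so their sum need not be a gradient.

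## 4. Theoretical Results on Convergence

We first give a condition under which two samples suffice. We then show what happens when part of that condition is dropped. Proofs are in Appendix A.

### 4.1 Definitions and Assumptions

**Assumption 1.** The sample size is $n\ge2$. The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Definition 2 (Shapes of Action Values).** We call $Q$

- *unimodal* if it is continuous and its superlevel sets are convex and bounded;
- *symmetric* about $a^*$ if $Q(a^*+a)=Q(a^*-a)$ for all $a$;
- *regular* if it is $C^\infty$ and strongly concave, with bounded Hessian.

Regular action values are unimodal. For them, the reparameterized RKL update is unbiased stochastic gradient descent on a smooth, strongly convex loss. It converges to the best policy even with one sampled action.

### 4.2 Convergence under Unimodality and Symmetry

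Under symmetry, every superlevel set pulls the policy toward the same center. The weights on these pulls then cannot prevent convergence. The proof carries the idea of Anderson's inequality (Anderson, 1955) through the importance weights.

**Proposition 3 (Convergence under Symmetry).** *Let $Q$ be unimodal and symmetric about $a^*$. For every $n\ge2$ and $\tau>0$,*
$$(\theta-a^*)\cdot F_n(\theta)<0\qquad\text{for all }\theta\ne a^*.$$
*Under Assumption 1, the iterates (1) converge to $a^*$ almost surely from every initial point.*

By Anderson's inequality, $\theta=a^*$ minimizes the regret. For this policy class, the sampled FKL therefore finds the same policy as the RKL on unimodal and symmetric targets.

### 4.3 Counterexamples under Strong Concavity

Without symmetry, different level sets can pull in different directions. We use two action coordinates to spread the samples over many levels, and tilt each level set slightly in the remaining coordinates. The tilts preserve convexity, and there are enough of them to program the update. This gives our main result.

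Write $\theta=(u,w)\in\mathbb R^k\times\mathbb R^2$ and $F_n=(F_n^u,F_n^w)$. Let $B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^k$.

**Proposition 4 (Arbitrary Dynamics).** *Let $k\ge1$, $N\ge2$, $R>0$ and $\delta\in(0,1)$. Let $v_2,\dots,v_N$ be any $C^1$ vector fields on $B_R$. There are a regular $Q$ on $\mathbb R^{k+2}$ and constants $c,\tau_0>0$ such that the following hold for all $0<\tau\le\tau_0$ and $2\le n\le N$.*

*(a) On the subspace $w=0$, the update follows $v_n$:*
$$\big\|c^{-1}F_n^u(\cdot,0)-v_n\big\|_{C^1(B_R)}\le\delta .$$

*(b) This subspace is invariant and attracting. Specifically, $F_n^w(u,0)=0$, the matrix $\partial_wF_n^w(u,0)$ is negative definite, and $w\cdot F_n^w(u,w)<0$ whenever $w\ne0$.*

*(c) The minimizers of the exact FKL and RKL lie within $\delta$ of the origin. Every policy with $|\theta|\ge\delta$ has at least $1/\delta$ times the regret of either minimizer.*

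Only $Q/\tau$ enters the update, so rescaling $Q$ gives the same conclusion at any prescribed temperature.

The choice $v_n(u)=u$ makes the sampled update climb the exact FKL. Since the fields are independent of one another, a single problem can also be solved well with 10 samples and badly with 500. The next two corollaries show that the single valley of the FKL is lost, and convergence with it.

**Corollary 5 (Many Attractors).** *For every $N$ and every finite set of points on the first coordinate axis of $\mathbb R^3$, there are a regular $Q$ and a temperature such that, for all $2\le n\le N$, the mean dynamics have an exponentially stable equilibrium as close as desired to each point.*

**Corollary 6 (Cycling).** *For every $N\ge2$, $R\ge1$ and $\delta\in(0,1/2)$, there are a regular $Q$ on $\mathbb R^4$, a temperature, a nonempty open set of initial points and a constant $C$ such that the following hold for all $2\le n\le N$.*

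*(a) The mean dynamics have an exponentially stable periodic orbit.*

*(b) Under Assumption 1, start (1) in the open set. With probability at least $1-\delta-C\sum_t\alpha_t^2$, the iterates do not converge, satisfy $|\theta_t|\ge R/2$ for all $t$, and always have at least $1/\delta$ times the regret of the exact FKL solution.*

In particular, for $d=4$ no sample size chosen from the temperature alone guarantees convergence.

Proposition 4 has the same form as the theorem of Smale (1976) that competing species can realize arbitrary dynamics on an attracting simplex. Andrade et al. (2021) prove a related result for learning in games. Here there is one learner and one concave objective. Comparisons between random samples take the place of an opponent, as they do for nontransitive dice (Steinhaus and Trybuła, 1959).

### 4.4 What Remains of Convexity

Concavity does impose a constraint on the update in the full space.

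**Proposition 7 (Volume Contraction).** *If $Q$ is regular, then $\operatorname{div}F_n<0$ everywhere, for every $n\ge2$ and $\tau>0$. Hence the mean dynamics have at most one equilibrium when $d=1$, and no periodic orbit when $d\le2$.*

Proposition 4 therefore needs at least one extra action dimension, and our construction uses two. The smallest dimension in which regular action values permit a cycle is three or four. We do not know which.

### 4.5 Extension to a Learned Variance

The microworld experiments of Chan et al. use a scalar action $\tanh(x)$, where $x\sim\mathcal N(\mu,\sigma^2)$, $\sigma=\log(1+e^s)$ and $\theta=(\mu,s)$. Cycles also occur for this parameterization.

**Proposition 8 (Cycling with a Learned Variance).** *For this policy class and every $n\ge2$, there is a smooth $Q$ on $[-1,1]$ such that, for all sufficiently small $\tau$, the mean dynamics of (1) have an exponentially stable periodic orbit.*

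The action values in this example oscillate rapidly and are not unimodal.

### 4.6 Summary and Discussion

Unimodality and symmetry together make the sampled FKL converge with any $n\ge2$. Unimodality alone gives no such guarantee, even when strengthened to strong concavity.

The counterexamples are worst-case constructions. They depend on the bound $N$ and use badly conditioned action values. The speed $c$ may be very small, and we do not estimate it. The examples therefore do not contradict the experiments of Chan et al., but they limit what can be proved from convexity of the loss and concavity of the action values.

## 5. Discussion and Conclusion

In this work, we studied the FKL update as it is implemented for continuous actions. In our concave examples the exact FKL has a good minimizer, and the sampled RKL converges to the best policy. The failure comes entirely from normalizing importance weights over a finite sample.

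A general convergence theory for FKL greedification will thus need further assumptions or a different estimator. One candidate is to retain a sampled action between updates, as in Markovian score climbing (Naesseth et al., 2020). Two further questions remain. One is how large $n$ must be as a function of the condition number of $Q$. The other is whether concave action values permit cycles when the covariance is learned.

## Appendix A. Proofs

The proofs follow the order of Section 4. Besides Brouwer's fixed point theorem, we use these standard results.

- Marginals of a log-concave function are log-concave (Prékopa, 1973).
- If nonnegative adapted sequences satisfy $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-Y_t+b_t$ with $\sum_tb_t<\infty$, then almost surely $Z_t$ converges and $\sum_tY_t<\infty$ (Robbins and Siegmund, 1971).
- A planar periodic orbit along which the divergence has negative integral is exponentially stable, and persists with this property under $C^1$-small perturbations. A field on $\mathbb R^2$ with negative divergence has no periodic orbit (Perko, 2001).

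### A.1 Proofs for Section 4.2: Convergence under Unimodality and Symmetry

**Proof of Proposition 3.** Take $a^*=0$ and fix $\theta\ne0$. Define
$$Z:=\sum_{i\ge2}e^{Q(\theta+\xi_i)/\tau+|\xi_i|^2/2},\qquad h(q):=n\,\mathbb E\frac{e^q}{e^q+Z}.$$
Then $h(-\infty)=0$ and $0<h'\le n/4$. Let $\gamma(s)$ be the standard Gaussian density at radius $s$, and set
$$g_q(s):=\tau^{-1}\gamma(s)\,h'(q/\tau+s^2/2)>0,\qquad K_q:=\{Q\ge q\}.$$
Exchangeability of the samples and Fubini's theorem give
$$F_n(\theta)=\int\xi\,\gamma(|\xi|)\,h\Big(\frac{Q(\theta+\xi)}\tau+\frac{|\xi|^2}2\Big)d\xi=\int_{-\infty}^{Q(0)}\!\int_{K_q}(a-\theta)\,g_q(|a-\theta|)\,da\,dq.$$

Fix $q<Q(0)$. The set $K_q$ is a symmetric convex body with $0$ in its interior. The inner integral, dotted with $\theta$, equals $I'(1)$, where
$$I(\lambda):=\int_{K_q}\int_{|a-\lambda\theta|}^\infty s\,g_q(s)\,ds\,da=\int_0^\infty s\,g_q(s)\,\phi_s(\lambda)\,ds$$
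and $\phi_s(\lambda):=\operatorname{vol}\{a\in K_q:|a-\lambda\theta|\le s\}$. Each $\phi_s$ is even by symmetry and log-concave by Prékopa's theorem. It is therefore nonincreasing on $[0,\infty)$.

To obtain strictness, let $a_0\in K_q$ have maximal norm, and take
$$\max(|a_0|,|\theta|)<s<\sqrt{|a_0|^2+|\theta|^2}.$$
The ball of radius $s$ about $0$ contains $K_q$. The ball of radius $s$ about $\theta$ contains a neighborhood of $0$ but misses one of $\pm a_0$. Thus $0<\phi_s(1)<\phi_s(0)$, and log-concavity makes the right derivative of $\phi_s$ at $1$ strictly negative. Fatou's lemma gives $I'(1)<0$. Integrating over $q$ yields $\theta\cdot F_n(\theta)<0$.

Finally,
$$\mathbb E\big[|\theta_{t+1}|^2\mid\theta_t\big]\le|\theta_t|^2+2\alpha_t\,\theta_t\cdot F_n(\theta_t)+nd\,\alpha_t^2 .$$
Almost surely, therefore, $|\theta_t|$ converges and $\sum_t\alpha_t|\theta_t\cdot F_n(\theta_t)|<\infty$. Since $F_n$ is continuous and $\sum_t\alpha_t=\infty$, the limit is zero. ∎

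### A.2 Proofs for Section 4.3: Counterexamples under Strong Concavity

We first reduce the problem to rankings. We then find a ranking with the desired update, and finally represent it by concave action values.

**Lemma 9 (Low-Temperature Limit).** *Fix $n$ and a compact parameter set $\Theta$. There is a constant $C$ with the following property. For any measurable $Q$ and any score $S$ with null level sets, let $\mathcal E$ be the set of tuples $(a_1,\dots,a_n)$ whose $S$-minimizer is not their unique $Q$-maximizer. Then*
$$\limsup_{\tau\to0}\|F_n-H_n^S\|_{C^1(\Theta)}\le C\int_{\mathcal E}e^{-\sum_i|a_i|^2/C}\,da_1\cdots da_n .$$
*The same holds for the policy of Section 4.5, with the integral taken in the variables $x_i$.*

**Proof.** Both fields are integrals of $\sum_i\rho_i\nabla\log\pi_\theta(a_i)\prod_j\pi_\theta(a_j)$. For $H_n^S$, the vector $\rho$ is the indicator of the $S$-minimizer. For $F_n$, at fixed actions,
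$$\nabla\rho_i=-\rho_i\sum_j\rho_j\big(\nabla\log\pi_\theta(a_i)-\nabla\log\pi_\theta(a_j)\big).$$
Both integrands and their first derivatives are thus bounded on $\Theta$ by a Gaussian envelope that does not depend on $Q$, $S$ or $\tau$. At each tuple outside $\mathcal E$, their difference tends to zero in $C^1(\Theta)$. Dominated convergence finishes the proof. ∎

#### A.2.1 Prescribing the Update

Let $G(s):=1-e^{-s^2/2}$ for $s\in\mathbb R$. On $s\ge0$, this is the distribution function of the norm of a standard Gaussian in $\mathbb R^2$. Define
$$\psi_n(s):=n(n-1)(1-G(s))^{n-2}G'(s)^2=n(n-1)s^2e^{-ns^2/2},$$
and let $\Psi_n$ be an antiderivative of $\psi_n$.

A *profile* is a Lipschitz map $z:(0,\infty)\to\mathbb R^k$ with compact support. It will specify the tilt of each level set. For $\nu\in\mathbb R^k$, $\varepsilon\in\mathbb R$ and $\xi\sim\mathcal N(0,I_k)$, set
$$p(r,\nu,\varepsilon):=\mathbb E\,G\big(r+z(r)\cdot(\nu+\varepsilon\xi)\big),$$
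$$\Gamma_n^z(\nu,\varepsilon):=n(n-1)\int_0^\infty(1-p)^{n-2}\,\partial_rp\,\nabla_\nu p\,dr.$$
The integrand vanishes where $z=0$, so profiles with disjoint supports contribute additively. At $\varepsilon=0$, integration by parts gives
$$\Gamma_n^z(\nu,0)=\int z\,d\Psi_n(r+z\cdot\nu)=-\int\Psi_n\big(r+z(r)\cdot\nu\big)\,z'(r)\,dr. \tag{4}$$

Our building block is a *pulse*, with parameters $r>0$ and $e,f\in\mathbb R^k$, length $\ell$ and ramp width $\ell'$. It rises linearly from $0$ to $e$ on $[r-\ell',r]$. It then moves with slope $f$ on $[r,r+\ell]$, and returns linearly to $0$ over a further interval of width $\ell'$.

Let $A_n(r,s):=\int_0^1\Psi_n(r+\lambda s)\,d\lambda$. Up to an error $O(\ell^2+\ell')$, the three pieces of a pulse contribute to (4)
$$-A_n(r,e\cdot\nu)\,e\;-\;\ell\,\Psi_n(r+e\cdot\nu)\,f\;+\;A_n\big(r+\ell,(e+\ell f)\cdot\nu\big)(e+\ell f).$$
Since $A_n+s\,\partial_sA_n=\Psi_n(r+s)$, the total contribution is
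$$\ell\,W_n^{r,e,f}(\nu)+O(\ell^2+\ell'), \tag{5}$$
where
$$W_n^{r,e,f}(\nu):=\partial_rA_n(r,e\cdot\nu)\,e+\partial_sA_n(r,e\cdot\nu)\big[(f\cdot\nu)e-(e\cdot\nu)f\big].$$
The error bound also holds for each derivative in $\nu$, on bounded sets.

Fix a degree $m$. Let $\mathcal P$ be the space of tuples $(g_2,\dots,g_N)$ of polynomial maps $\mathbb R^k\to\mathbb R^k$ of degree at most $m$, with the Euclidean norm on coefficients. Let $T$ send a tuple of smooth maps to its degree-$m$ Taylor polynomials at $0$. The next two lemmas follow the needle-variation method of control theory.

**Lemma 10 (Pulses Generate All Directions).** *Every element of $\mathcal P$ is a finite nonnegative combination of the tuples $TW^{r,e,f}$.*

**Proof.** We use the following fact about a linear combination $\varphi=\sum_nc_n\psi_n$.

$(*)$ If $\varphi\equiv0$ on $(0,\infty)$, or if $\varphi^{(j)}\ge0$ on $(0,\infty)$ for some $j\ge1$, then all $c_n$ are zero.

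The first case is linear independence of distinct Gaussians. For the second, note that $\varphi$ and all its derivatives vanish at infinity. If one derivative has constant sign, the preceding one is monotone with limit zero, and so also has constant sign. Hence $\varphi$ is monotone. As $\varphi(0)=\varphi(\infty)=0$, it vanishes.

Suppose that the lemma fails. A proper convex cone in $\mathcal P$ lies in a closed half-space, so there is a nonzero linear functional $L=\sum_nL_n$ with $L(TW^{r,e,f})\ge0$ for all $r,e,f$. The Taylor coefficients of $s^j$ in $\partial_rA_n$ and $\partial_sA_n$ are, respectively,
$$\frac{\psi_n^{(j)}(r)}{(j+1)!}\qquad\text{and}\qquad\frac{\psi_n^{(j)}(r)}{j!\,(j+2)}.$$

The quantity $L(TW^{r,e,f})$ is affine in $f$ and nonnegative, so its linear part in $f$ vanishes. Separating degrees in $e$ and applying $(*)$ gives
$$L_n\big((e\cdot\nu)^{j-1}(f\cdot\nu)\,e\big)=L_n\big((e\cdot\nu)^jf\big),\qquad1\le j\le m. \tag{6}$$

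Next set $f=0$, and write $q_{n,j}(e):=L_n((e\cdot\nu)^je)$. This is homogeneous of degree $j+1$, and
$$\sum_{j=0}^m\frac1{(j+1)!}\sum_n\psi_n^{(j)}(r)\,q_{n,j}(e)\ge0 .$$
If some $q_{n,j}$ is nonzero, take the largest such $j$. Scaling $e$ to infinity gives $\sum_n\psi_n^{(j)}(r)q_{n,j}(e)\ge0$ for all $r$ and $e$. When $j=0$, replacing $e$ by $-e$ turns this into an equality. In either case $(*)$ gives a contradiction.

Thus every $q_{n,j}$ vanishes. Differentiating $q_{n,j}$ in the direction $f$ and using (6) gives $(j+1)L_n((e\cdot\nu)^jf)=0$ for $0\le j\le m$. The maps $(e\cdot\nu)^jf$ span all polynomial maps of degree at most $m$. Hence $L=0$, a contradiction. ∎

**Lemma 11 (Prescribed Polynomials).** *Given $v\in\mathcal P$ and $R>0$, there are constants $c_1,C>0$ and a compact interval $J\subset(0,\infty)$ with the following property. For every sufficiently small $\varepsilon>0$, some smooth $C$-Lipschitz profile $z$ supported in $J$ satisfies*
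$$\big\|\Gamma_n^z(\varepsilon\,\cdot\,,\varepsilon)-c_1\varepsilon^mv_n\big\|_{C^1(B_R)}\le C\varepsilon^{m+1},\qquad2\le n\le N.$$

**Proof.** By Lemma 10, finitely many tuples $TW^{r_i,e_i,f_i}$ positively span $\mathcal P$. Positive spanning is an open condition, so we may take the $r_i$ distinct. Expanding each basis vector and its negative gives continuous functions $\lambda_i(b)\ge0$ with
$$\sum_i\lambda_i(b)\,TW^{r_i,e_i,f_i}=b.$$

For $|b|\le1$, let $z_b$ be the sum of the corresponding pulses, with lengths $\beta\lambda_i(b)$ and ramp width $\beta^2$. For small $\beta$ their supports are disjoint, and (5) gives $T\Gamma^{z_b}(\cdot,0)=\beta b+O(\beta^2)$. Fix $\beta$ so that the error is at most $\beta/4$.

The profiles $z_b$ have a common Lipschitz constant and are supported in a common compact interval. They depend continuously on $b$ in $W^{1,1}$. All derivatives of $G$ are bounded. Consequently $\Gamma^{z_b}$ is smooth in $(\nu,\varepsilon)$, and its derivatives are continuous in $b$ and locally bounded uniformly in $b$. For small $\varepsilon$, then,
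$$\big|T\Gamma^{z_b}(\cdot,\varepsilon)-\beta b\big|\le\beta/2\qquad\text{for all }|b|\le1.$$

Put $c_1:=\beta/(2+2|v|)$ and $g(\nu):=c_1\varepsilon^mv(\nu/\varepsilon)$. Then $|g|\le\beta/2$ for $\varepsilon\le1$. The continuous map
$$b\mapsto b-\beta^{-1}\big(T\Gamma^{z_b}(\cdot,\varepsilon)-g\big)$$
sends the unit ball into itself. At a fixed point, $T\Gamma^{z_b}(\cdot,\varepsilon)=g$. Taylor's theorem at $\nu=\varepsilon u$ gives the stated bound.

Finally, mollify $z_b$. This does not increase the Lipschitz constant, enlarges the support only slightly, and changes $\Gamma$ by as little as we wish. ∎

#### A.2.2 Constructing the Action Values

**Proof of Proposition 4.** Polynomials are dense in $C^1(B_R)$, so we may assume that $v\in\mathcal P$ for some $m$. Take $z$ from Lemma 11, with $\varepsilon$ to be fixed below, and put $X:=\varepsilon^{-1/2}$. Write actions as $a=(x,y)\in\mathbb R^k\times\mathbb R^2$.

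*Step 1: a ranking with the desired update.* For small $\varepsilon$ and $|x|\le X+3$, the map $r\mapsto r+\varepsilon z(r)\cdot x$ is a bijection of $[0,\infty)$ with derivative at least $1/2$. For $\kappa\ge0$, define $S_\kappa(a)$ as the solution $r$ of
$$M_\kappa(a):=\sqrt{|y|^2+\kappa^2|x|^2}=r+\varepsilon z(r)\cdot x. \tag{7}$$
Let $S:=S_0$ for $|x|\le X$, and $S:=|y|$ elsewhere. Its level sets are null. Under the policy with mean $(u,0)$,
$$P(r,(u,0))=\mathbb E\,G\big(r+\varepsilon z(r)\cdot x\,\mathbf 1_{|x|\le X}\big),\qquad x\sim\mathcal N(u,I).$$

Dropping the indicator turns this into $p(r,\varepsilon u,\varepsilon)$. For $u\in B_R$, the change is $O(e^{-X^2/C'})$ for some constant $C'$. The same bound holds after one derivative in $r$ and up to two in $u$, since the latter fall on the Gaussian density. Only $r\in J$ contributes to the $u$-component of (3). Lemma 11 therefore gives
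$$(H_n^S)^u(u,0)=\varepsilon\,\Gamma_n^z(\varepsilon u,\varepsilon)+O(e^{-X^2/C'})=c_1\varepsilon^{m+1}\big(v_n(u)+O(\varepsilon)\big) \tag{8}$$
in $C^1(B_R)$, with constants independent of $\varepsilon$.

*Step 2: a convex function with nearly this ranking.* We use the classical device of convexifying by a monotone transformation (see Fenchel, 1953). Let $\kappa>0$ and $\phi:=S_\kappa^2$. Near $a=0$ we have $\phi=M_\kappa^2$, a positive definite quadratic form. Elsewhere $\phi$ is smooth by the implicit function theorem.

For $a\ne0$, differentiating (7) gives
$$\nabla M_\kappa-\varepsilon(z,0)=(1+\varepsilon z'\cdot x)\nabla S_\kappa .$$
The left side has inner product $S_\kappa>0$ with $a$, so $a\cdot\nabla S_\kappa>0$. If $b\ne0$ is orthogonal to $\nabla S_\kappa$, a second differentiation gives
$$b^\top\nabla^2M_\kappa\,b=(1+\varepsilon z'\cdot x)\,b^\top\nabla^2S_\kappa\,b.$$
The matrix $\nabla^2M_\kappa$ is positive semidefinite with kernel $\mathbb Ra$, and $b\notin\mathbb Ra$. Hence both sides are positive.

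Thus $\nabla^2\phi$ is positive definite on the orthogonal complement of $\nabla\phi$, at every point of the ball $|a|\le X+2$. By compactness, $\nabla^2\phi+\lambda\nabla\phi\nabla\phi^\top\succ0$ on this ball for large $\lambda$. So $e^{\lambda\phi}$ is strongly convex there.

Let $\chi$ be a smooth radial cutoff that equals $1$ for $|a|\le X+1$ and $0$ for $|a|\ge X+2$. Let $h(a):=h_0(|a|)$, where $h_0$ is smooth and convex, vanishes on $[0,X]$, and has $h_0''=1$ on $[X+1,\infty)$. The Hessian of $h$ is positive semidefinite and bounded everywhere, and uniformly positive definite for $|a|\ge X+1$. For all large $\Lambda$, therefore,
$$Q:=-\chi\,e^{\lambda\phi}-\Lambda h$$
is regular. It is maximized at $0$ and depends on $y$ only through $|y|$. On $|a|\le X$ it ranks actions exactly as $S_\kappa$ does.

*Step 3: part (a).* Apply Lemma 9 to $Q$ and $S$. Tuples with some $|a_i|>X$ contribute $O(e^{-X^2/C'})$. Since $S_\kappa\to S$ pointwise on $|a|\le X$, the contribution of the other tuples tends to zero as $\kappa\to0$. Neither bound depends on $\lambda$ or $\Lambda$.

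We choose, in this order, $\varepsilon$ small, $\kappa$ small, $\lambda$ large, $\Lambda$ large and $\tau_0$ small. Then (8) gives (a) with $c=c_1\varepsilon^{m+1}$.

*Step 4: part (b).* Write $\eta_i$ for the $y$-component of $\xi_i$, so that $F_n^w=n\,\mathbb E[\rho_1\eta_1]$. Replacing $\eta_1$ by $-\eta_1$ preserves the sampling law and $|\xi_1|$. If $w=0$, it also preserves all the weights, so $F_n^w=0$.

If $w\cdot\eta_1>0$, then $|w+\eta_1|>|w-\eta_1|$. Since $Q$ strictly decreases in $|y|$, the reflected sample receives a strictly larger weight. Hence $w\cdot F_n^w<0$ for $w\ne0$.

At $w=0$, reflecting $\eta_i$ removes the terms with $j\ne i$ from the $w$-block of (2). What remains is
$$\partial_wF_n^w(u,0)=\frac n\tau\,\mathbb E\big[\rho_1(1-\rho_1)\,\eta_1\nabla_yQ(a_1)^\top\big].$$
This is negative definite, because $\nabla_yQ(a_1)$ is a negative multiple of $\eta_1$.

*Step 5: part (c).* As $\Lambda\to\infty$, the function $\operatorname{Reg}(\theta)/\Lambda$ tends uniformly to $\bar h(\theta):=\mathbb E\,h(\theta+\xi)$. Let $\omega$ be uniform on the unit sphere. Since $h$ is radial and vanishes on $|a|\le X$,
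$$\bar h(\theta)=e^{-|\theta|^2/2}\,\mathbb E[h(\xi)\cosh(\theta\cdot\xi)]\ge e^{-|\theta|^2/2}\,\mathbb E[\cosh(X\theta\cdot\omega)]\;\bar h(0).$$
On $|\theta|=\delta$, the factor multiplying $\bar h(0)>0$ tends to infinity with $X$. In Step 3 we can thus also arrange that $\operatorname{Reg}(\theta)\ge(2/\delta)\operatorname{Reg}(0)$ on this sphere. By convexity, the inequality extends to all $|\theta|\ge\delta$.

The RKL minimizer has regret at most $\operatorname{Reg}(0)$, so it lies inside the sphere. The FKL minimizer $m_\tau$ tends to $0$ as $\tau\to0$. After decreasing $\tau_0$, it also lies inside the sphere and has regret at most $2\operatorname{Reg}(0)$. ∎

**Proof of Corollary 5.** Take $k=1$, and let every $v_n$ have a zero with negative slope at each given point. Such zeros persist under $C^1$-small perturbations. By Proposition 4(b), the Jacobian at the resulting equilibria is block triangular with a negative definite $w$-block. ∎

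**Proof of Corollary 6.** Let $u^\perp$ be the rotation of $u\in\mathbb R^2$ by a right angle. Apply Proposition 4 on $B_{2R}$, with a sufficiently small accuracy below $\delta$, to the fields
$$v_n(u)=u^\perp+(R^2-|u|^2)\,u.$$
The circle $|u|=R$ is a periodic orbit of $v_n$ on which the divergence is $-2R^2$. It therefore persists. By Proposition 4(b), it is also exponentially stable in the $w$-directions. This proves (a).

Choose $w_0>0$ so small that the following hold on
$$\mathcal R:=\big\{\big||u|-R\big|\le R/2,\ |w|\le w_0\big\}.$$
First, $u^\perp\cdot F_n^u>0$. Second, $u\cdot F_n^u$ has the sign of $R-|u|$ whenever $\big||u|-R\big|\ge R/4$.

Let $U_1$ be a smooth nondecreasing function that is $0$ on $[0,R/4]$ and $1$ on $[R/2,\infty)$. Set
$$U(\theta):=U_1\big(\big||u|-R\big|\big)+|w|^2/w_0^2.$$
Then $U$ has bounded Hessian, $U\ge1$ outside $\mathcal R$, and $\nabla U\cdot F_n\le0$ on $\mathcal R$. While $\theta_t\in\mathcal R$, we therefore have
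$$\mathbb E[U(\theta_{t+1})\mid\theta_t]\le U(\theta_t)+C\alpha_t^2.$$
Stopping at the exit time bounds the probability of ever leaving $\mathcal R$ by $U(\theta_0)+C\sum_t\alpha_t^2$. We take $\{U<\delta\}$ as the open set.

The accumulated noise in (1) is a martingale bounded in $L^2$, so it converges almost surely. Any limit of the iterates must then be a zero of $F_n$, and $\mathcal R$ contains none. The regret bound on $\mathcal R$ follows from Proposition 4(c). ∎

### A.3 Proofs for Section 4.4: What Remains of Convexity

**Proof of Proposition 7.** Taking the trace of (2) and symmetrizing gives
$$\operatorname{div}F_n=\frac1{2\tau}\,\mathbb E\sum_{i,j}\rho_i\rho_j\,(a_i-a_j)\cdot\big(\nabla Q(a_i)-\nabla Q(a_j)\big).$$
This is negative by strong concavity. For $d=1$, the function $F_n$ is therefore strictly decreasing. For $d=2$, negative divergence excludes periodic orbits. ∎

### A.4 Proofs for Section 4.5: Extension to a Learned Variance

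**Proof of Proposition 8.** Let $\Theta:=[-1,1]^2$. Call a field *attainable* if it can be approximated arbitrarily well in $C^1(\Theta)$ by a positive multiple of $F_n$, for some smooth $Q$ and all sufficiently small $\tau$.

*Step 1: a linear space of attainable fields.* Let $f\in C_c^\infty(\mathbb R;\mathbb R^q)$ and $\bar f(\theta):=\mathbb E_\theta f(x)$. Let $\Omega$ be a skew-symmetric $q\times q$ matrix. We claim that $D\bar f^\top\Omega\bar f$ is attainable. As $q$ varies, these fields form a linear space.

Choose $\zeta\in C_c^\infty((0,1);\mathbb R^q)$ with $\int\zeta=0$ and $\int\zeta\zeta'^\top=\Omega$. To do so, concatenate loops of suitable signed areas in the coordinate planes. Follow each loop by its negative, which doubles the area and cancels the mean.

Put $\psi(r):=n(n-1)(1-r)^{n-2}$ and $z(r):=\zeta(r/\ell)/\psi(r)$, where $\ell<1/2$. Attach an independent uniform variable $Y\in[0,1]$ to each action. For small $\varepsilon$, define a score $S(x,Y)$ by
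$$Y=S+\varepsilon z(S)\cdot f(x).$$
Then $P(r,\theta)=r+\varepsilon z(r)\cdot\bar f(\theta)$. Expanding (3) gives, in $C^1(\Theta)$,
$$H_n^S=\varepsilon\,D\bar f^\top\!\int\psi z\,dr+\varepsilon^2D\bar f^\top\Big(\int z\,(\psi z)'^\top dr\Big)\bar f+O(\varepsilon^3).$$
The first integral is zero. The second tends to $\Omega/(n(n-1))$ as $\ell\to0$. Taking $\ell$ and then $\varepsilon$ small gives the desired field up to a positive factor and an arbitrarily small error.

To remove $Y$, set $S_M(x):=S(x,\{Mx\})$, where braces denote the fractional part. For large $M$, its level sets are countable. Under any integrable density for $x$, the pair $(x,\{Mx\})$ converges weakly to $(x,Y)$. The index of the best sample is discontinuous only on a null set of the limit law. Hence $H_n^{S_M}$ and its first derivatives converge pointwise to those of $H_n^S$. Their second derivatives are bounded independently of $M$, so the convergence holds in $C^1(\Theta)$.

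Finally, choose a sequence of smooth functions $Q$ such that $Q(\tanh x)\to-S_M(x)$ almost everywhere. The bound in Lemma 9 tends to zero along this sequence, which proves the claim.

*Step 2: identifying the fields.* Let $b(s):=\sigma(s)^2/2$, so that $b'>0$. Take $f$ to be a truncation of $(e^{\alpha x},e^{\beta x})$ with $\alpha\ne\beta$, and let the truncation recede. Since $\mathbb E_\theta e^{\alpha x}=e^{\alpha\mu+\alpha^2b}$, the field $\bar f_2\nabla\bar f_1-\bar f_1\nabla\bar f_2$ tends to $\alpha-\beta$ times
$$\big(A,\ b'(s)\,\partial_\mu A\big),\qquad A=e^{(\alpha+\beta)\mu+(\alpha^2+\beta^2)b}. \tag{9}$$

The pairs $(\alpha+\beta,\alpha^2+\beta^2)$ fill an open set. Differentiating with respect to this pair shows that the closed span of these exponentials contains every polynomial in $(\mu,b)$ times a fixed exponential. The span is therefore dense in $C^2(\Theta)$. It follows that the field in (9) is attainable for every smooth $A$.

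*Step 3: a stable cycle.* For small $\varrho>0$, take
$$A(\mu,s):=-s+\frac1{b'(s)}\int_0^\mu\Big[\mu'+s\Big(1-\frac{\mu'^2+s^2}{\varrho^2}\Big)\Big]d\mu'.$$
In the coordinates $(\tilde\mu,\tilde s):=(\mu,s)/\varrho$, the field (9) becomes
$$\dot{\tilde\mu}=-\tilde s+O(\varrho),\qquad\dot{\tilde s}=\tilde\mu+\tilde s\,(1-\tilde\mu^2-\tilde s^2),$$
with the error measured in $C^1$ on bounded sets. At $\varrho=0$, the unit circle is a periodic orbit. The divergence on it is $-2\tilde s^2$, whose integral is $-2\pi$. This exponentially stable orbit persists for small $\varrho$, and hence for all sufficiently close approximations of (9) by positive multiples of $F_n$. ∎
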